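# Nearest Neighbor Search for Optimal Transport over Any Metric

Claude

*Autonomous unpublished manuscript*

**Abstract.** Search algorithms for the Wasserstein-1 distance typically embed the ground metric into a random tree. For distributions with $s$ atoms in Euclidean space, the best approximation obtained this way is $\tilde O(\log s)$. For a general metric it is logarithmic in the size of the whole ground set.

We present Flowtable, a data structure that works over every ground metric. It stores $n$ distributions in polynomial space and finds an $O(\min\{\log s,\log\log n\})$-approximate nearest neighbor in time $s^{1+\varepsilon}\log^{O(1)}n$. We also show that this approximation, and its tradeoff with space, are optimal in the asymmetric communication model to which Flowtable belongs.

## 1 Introduction

Let $(X,d_X)$ be a metric space. The Wasserstein-1 distance between two finitely supported distributions on $X$ is the cost of the cheapest way to move one onto the other:
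$$W_1(\mu,\nu)=\min_\tau\sum_{u,v}\tau(u,v)\,d_X(u,v),$$
where $\tau$ ranges over couplings of $\mu$ and $\nu$. In document retrieval [KSKW15], for example, $X$ is a large vocabulary and each distribution uses a small part of it.

We wish to preprocess distributions $\mu_1,\dots,\mu_n$, each with at most $s$ atoms. Given a query $\nu$ of the same kind, we must report a *$c$-approximate nearest neighbor*, that is, an index $i$ with $W_1(\mu_i,\nu)\le c\min_jW_1(\mu_j,\nu)$.

Backurs, Dong, Indyk, Razenshteyn and Wagner [BDI+20] singled out two goals for this problem. The running time should be linear in $s$, and the accuracy should not deteriorate as the dataset grows. Their Flowtree algorithm meets both over $\mathbb R^d$, by a scan of the dataset. We show that essentially the same goals can be met with no scan and no assumption on the metric.

### 1.1 Prior work

A tree embedding of $X$ induces an embedding of $W_1$ into $\ell_1$ [Cha02, IT03]. Combined with [FRT04] and [KOR00], this gives approximation $O(\log|X|)$ over any finite metric. To our knowledge no better bound was known in this generality, and $\ell_1$ embeddings cannot give one [KN06].

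More is known over $\ell_1$ and $\ell_2$. Building on [AIK08], the paper [BDI+20] proved an $O(\log^2s)$ bound for Flowtree on uniform distributions, and [CJLW22] improved it to $\tilde O(\log s)$. Jayaram, Waingarten and Zhang [JWZ24] reached $\tilde O(\log s)$ with query time $n^\varepsilon\,\mathrm{poly}(sd)$ and space $n^{1+\varepsilon}\,\mathrm{poly}(sd)$. Their analysis measures the Chamfer distance from a distribution to a sample of atoms, a quantity that our first stage also uses.

Indyk [Ind01, Ind02] showed how to search in $\ell_\infty$ and in max-products of arbitrary metrics with a doubly logarithmic loss; see also [AIK09]. We borrow his use of doubly exponential scales. In a product, the correspondence between coordinates is fixed, whereas in optimal transport it depends on the pair being compared. Recently, [APSZ26] used a search oracle for a general ground metric to estimate a single Wasserstein distance.

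Our lower bound is in the model of [MNSW98, ACP08]. It follows the expansion approach of [PTW10], which [KP12] applied to $\ell_\infty$ and to $W_1$ over the hypercube.

### 1.2 Our results

Throughout, $2\le s\le n$, $n\ge4$, and
$$\sigma=\min\{s,\lfloor\log_2n\rfloor\}.$$
Distributions need not be uniform. We only assume that the masses of each one have a common denominator of at most $U=n^{O(1)}$. We fix $\varepsilon\in(0,1]$. Hidden constants may depend on $\varepsilon$ and on the exponent of $U$.

**Flowtable.** Over any finite ground metric we obtain approximation $O(\log\sigma)$, polynomial space, and query time $s^{1+\varepsilon}\log^{O(1)}n$ (Theorem 3.5). The approximation has two useful forms.

- It is $O(\log s)$, regardless of the sizes of the dataset and the ground set.
- It is $O(\log\log n)$, regardless of the support size. When $|X|=n^{\Omega(1)}$ this improves exponentially on tree embeddings.

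More generally, space $n^{O(\lambda)}$ gives approximation $O(\log_\lambda\sigma)$.

**Infinite ground spaces.** If the ground space supports $\alpha$-approximate search, then $s$ calls to it give approximation $O(\alpha\log\sigma)$ for $W_1$ (Theorem 3.6). Over $\ell_1$ and $\ell_2$ this improves both the approximation and the query time of [JWZ24], at the price of more space.

**Lower bound.** Flowtable is a lookup table addressed by a few adaptively chosen bits about the query. For approximation $c$ it uses $O(\sigma^{O(1/c)}\log n)$ bits. We prove that $\Omega(\sigma^{\Omega(1/c)}\log n)$ bits are needed (Theorem 3.7). Tables of polynomial size therefore require $c=\Omega(\log\sigma)$.

The lower bound concerns this model, and not all conceivable data structures. The exponent in our space bound is a large constant, and we make no claim about practical performance.

## 2 Preliminaries: Protocols and Bets

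We count arithmetic operations, logarithms and random draws at unit cost. We write $\mathrm{KL}(g\|\pi)=\sum_eg(e)\ln(g(e)/\pi(e))$.

**Protocols as tables.** Most of the work concerns a fixed radius $r$. In the *$(c,r)$-near neighbor problem*, the algorithm either reports a data point within distance $cr$ of $\nu$ or reports nothing. If some data point $\mu_*$ is within distance $r$, it must report a point with probability at least $0.9$.

We describe the algorithm as a conversation between the *query*, who knows $\nu$, and the *index*, who knows the dataset and announces the answer. They share the ground metric and random coins. If the query sends at most $a$ bits in total, then all responses of the index can be computed in advance and stored in a binary tree with $O(2^a)$ nodes. At query time, only the computation of the query remains.

**Bets.** To bound the number of bits, we use a gambling argument in the style of Kelly [Kel56]. The index keeps a probability vector $w$ on the data points, initially uniform. Certain messages of the query are called *bets*. After a bet, the index computes *payoffs* $\beta_i>0$ with $\sum_iw_i\beta_i\le1$. It then resets $w_i$ to be proportional to
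$$(1-\eta)w_i\beta_i+\eta/n,\qquad\eta=10^{-5}.$$
The normalizing sum is at most $1$, so $w_i\ge\eta/n$ at all times.

**Lemma 2.1.** *Fix a data point $\mu_*$. Suppose that every bet, conditioned on the history before it, has expected length at most $B(\mathbb E\ln\beta_*-2\eta)$. Then the expected total length of all bets is at most $B\ln n$.*

We also need the following known fact [HJMR10, LE18].

**Lemma 2.2.** *Let $g,\pi$ be positive probability vectors on a finite set, where the query knows $g$ and both parties know $\pi$. The query can communicate a sample from $g$ with $O(1+\mathrm{KL}(g\|\pi))$ bits in expectation, in time linear in the size of the set.*

Proofs of all statements appear in the appendix.

## 3 Flowtable

Flowtable has two stages. In the first, the parties agree on a small set of *landmarks* that lies close to $\nu$. In the second, they agree on a weighting of the landmarks that lies close to $\nu$.

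Both stages work in the same way. The query holds a description of $\nu$ that is expensive to sample from, and the index proposes a cheaper one. If the proposal adds little error, the query adopts it. Otherwise, one sample from the expensive description reveals enough about $\mu_*$ to pay for its own length. The errors of successive proposals add up rather than multiply.

For now let $2\le|X|\le n^2$. Fix $2\le\lambda\le\sigma$ and put $k=\lceil4/\varepsilon\rceil$. Replace the ground metric by the integer metric
$$\rho=\min\{\lceil d_X/r\rceil,L\},\qquad L=\lceil2cU^2\rceil,$$
where $c$ is set below. In the description and analysis of the protocol, $W_1$ refers to $\rho$. A near neighbor thus satisfies $W_1(\mu_*,\nu)\le2$.

**Stage 1: choosing landmarks.** For $A\subseteq X$ let
$$R(\nu,A)=\sum_u\nu(u)\rho(u,A).$$
This is the Chamfer distance, or one direction of the relaxed distance of [KSKW15]. The index chooses its proposals by a weighted version of a construction of Thorup and Zwick [TZ01]. Let $Z=16s\log_2n$.

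**Lemma 3.1.** *Given $w$ and $K'\ge1$, one can find in expected polynomial time a nonempty set $A'\subseteq X$ with $|A'|\le ZK'$ such that, for every $y\in X$, the set*
$$S_y=\{i:\ \rho(v,y)<\rho(v,A')\text{ for some atom }v\text{ of }\mu_i\}$$
*satisfies $w(S_y)\le1/K'$.*

Start with $A=X$ and $K=n^2$, and put $K_{\min}=\max\{n^{2/s},Z^{1/k},100\}$. While $K>K_{\min}$, do the following.

1. The index proposes the set $A'$ of Lemma 3.1 for $K'=\max\{K^{1/\lambda},K_{\min}\}$.
2. The query computes $\Delta(u)=\max\{0,\rho(u,A')-\rho(u,A)\}$ for each of its atoms.
3. If $\sum_u\nu(u)\Delta(u)\le8$, the query accepts, and $(A,K)$ becomes $(A',K')$.
4. Otherwise the query bets. It draws $u$ with probability proportional to $\nu(u)\Delta(u)$ and names the point $y\in A$ nearest to $u$. The payoffs are $\beta_i=\frac12+\frac{K'}2\mathbf 1[i\in S_y]$.

When the loop ends, there are two cases. If $K_{\min}=n^{2/s}$, the query names the nearest point of $A$ to each of its atoms, and $Y$ is the set of these points. Otherwise $Y=A$. We add a point if necessary so that $|Y|\ge2$. We will show that always
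$$R(\nu,Y)\le R_0:=8\lceil\log_\lambda\sigma\rceil,\qquad|Y|\le100Z^{1+1/k},\qquad|Y|\le s^{O(1)}.\tag{1}$$

**A sparse proxy for $W_1$.** The index builds a graph $G$ on $Y$ with $O(|Y|^{1+1/k})$ edges, weighted by $\rho$, whose path metric satisfies $\rho\le\rho_G\le(2k-1)\rho$ [ADD+93]. Let $E$ contain both orientations of each edge, and let $m=|E|$.

A *flow* is a vector $f\in\mathbb R_+^E$. Its cost is $\sum_ef(e)\rho(e)$, and $\partial f$ is its vector of net inflows. If $\xi\in\mathbb R^Y$ sums to zero, $\|\xi\|_G$ is the least cost of a flow with $\partial f=\xi$.

As in [TZ05], the index also picks sets $Y=Y_0\supseteq\dots\supseteq Y_{k-1}\supseteq Y_k=\emptyset$. For $0<i<k$, the set $Y_i$ keeps each point of $Y_{i-1}$ with probability $|Y|^{-1/k}$. Let $i(z)$ be the largest $i$ with $z\in Y_i$. Call $z$ a *portal* of $u\in X$ if $\rho(u,z)<\rho(u,Y_{i(z)+1})$. The sampling is repeated until every $u$ has $O(|Y|^{1/k}\log n)$ portals.

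Define the entry cost $\mathrm{en}(u,z)=4k(k-i(z))\rho(u,z)$. A *center* is a vector $\gamma\in\mathbb R^Y$ with sum $1$, possibly with negative entries. Set
$$\widetilde W(\mu,\gamma)=\min_\tau\Big\{\sum_{u,z}\tau(u,z)\,\mathrm{en}(u,z)+\|\tau_2-\gamma\|_G\Big\}.$$
Here $\tau$ is a distribution on $X\times Y$ with first marginal $\mu$, and $\tau_2$ is its second marginal.

**Lemma 3.2.** *The following hold.*

- *(a) $\widetilde W(\mu,\cdot)$ is convex and 1-Lipschitz with respect to $\|\cdot\|_G$.*
- *(b) $|\widetilde W(\mu,\gamma)-\widetilde W(\nu,\gamma)|\le4k^2W_1(\mu,\nu)$.*
- *(c) $W_1(\mu,\nu)\le\widetilde W(\mu,\gamma)+\widetilde W(\nu,\gamma)$.*
- *(d) Let $\nu_Y$ result from moving each atom of $\nu$ to its nearest landmark. Then $\widetilde W(\nu,\nu_Y)\le4k^2R(\nu,Y)$ and $\|\nu_Y-\gamma\|_G\le\widetilde W(\nu,\gamma)$.*
- *(e) The minimum is attained by a $\tau$ that sends each $u$ only to its portals.*

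**Stage 2: refining a center.** The parties maintain a center $\gamma$ and a number $T$ such that $\widetilde W(\nu,\gamma)\le T$. Initially $\gamma$ is any point mass and $T=4k^2L$. Each *pass* halves $T$.

To each flow $f$ of cost at most $T$ we associate its *profile*. This is the probability vector $g$ on $E\cup\{\bot\}$ given by
$$g(e)=\frac1{4m}+\frac{f(e)\rho(e)}{4T}\quad(e\in E),\qquad g(\bot)=1-\sum_{e\in E}g(e).$$
The profiles form a polytope $\Gamma$, and all their entries are at least $1/(4m)$. A profile determines its flow, so we may write $F_\mu(g)=\widetilde W(\mu,\gamma+\partial f)$.

Let $\phi_j=\lambda^j/512$. By (1), we can fix in advance an integer $J=O(\log_\lambda\sigma)$ such that $\phi_J\ge8\ln(4m)$. Put
$$T_{\min}=256k^2(R_0+J),\qquad c=2T_{\min}+8k^2,\qquad\omega=\frac T{8J},\qquad t_j=(2J-j)\omega.$$
A pass uses one subroutine on each side.

**Lemma 3.3.** *Let $C_1,\dots,C_n\subseteq\Gamma$ be nonempty and described by linear programs of polynomial size. In polynomial time the index can find $h_i\in C_i$ such that, with $\bar h=\sum_iw_ih_i$,*
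$$\sum_eg(e)\ln\frac{h_i(e)}{\bar h(e)}\ \ge\ \mathrm{KL}(h_i\|\bar h)-\eta\qquad\text{for all }i\text{ and all }g\in C_i.\tag{2}$$

**Lemma 3.4.** *For $\pi\in\Gamma$, $T/16\le t\le T$ and $\phi_0\le\phi\le\phi_J$, the query can run a procedure $\mathrm{Compress}(\pi,t,\phi)$ in time $s^{1+\varepsilon}\log^{O(1)}n$. It either fails or returns $g\in\Gamma$ with*
$$F_\nu(g)\le t+\omega/2,\qquad\mathrm{KL}(g\|\pi)\le\phi.$$
*It does not fail if some $h\in\Gamma$ has $F_\nu(h)\le t$ and $\mathrm{KL}(h\|\pi)\le\phi/8$.*

A pass descends through levels $j=J,\dots,0$. At level $j$, both parties know a profile $\pi_j$, and the query holds a profile $g_j$ with
$$F_\nu(g_j)\le t_j,\qquad\mathrm{KL}(g_j\|\pi_j)\le\phi_j.\tag{3}$$
At the top, $\pi_J$ is the profile of the zero flow and $g_J=\mathrm{Compress}(\pi_J,t_J-\omega/2,\phi_J)$. While $j\ge1$, do the following.

1. The index sets $C_i=\{g\in\Gamma:F_{\mu_i}(g)\le t_j+8k^2\}$, or $C_i=\Gamma$ if that set is empty, and applies Lemma 3.3.
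2. It proposes the profile $\pi$ obtained by rounding the flow of $\bar h$ down to multiples of $n^{-C}$. The constant $C$ is large enough that $|\ln(\pi/\bar h)|\le\eta$ in every entry.
3. The query runs $\mathrm{Compress}(\pi,t_j+\omega/2,\phi_{j-1})$. If this returns $g$, the pass descends with $(g_{j-1},\pi_{j-1})=(g,\pi)$.
4. Otherwise the query bets. It sends a fresh sample $e\sim g_j$, using Lemma 2.2 with $\pi_j$. The payoffs are $\beta_i=h_i(e)/\bar h(e)$.

At level $0$, the center becomes $\gamma+\partial f$, where $f$ is the flow of $\pi_0$, and $T$ is halved.

Descents are not announced. Since $w$ changes only at bets, the index can publish its proposals for all remaining levels at once. The query then starts each bet with its current level, written in $O(\log(j+2))$ bits. It ends the pass by naming level $0$.

Passes are repeated while $T\ge T_{\min}$. Finally, the index reports any $i$ with $\widetilde W(\mu_i,\gamma)\le T_{\min}+8k^2$, if there is one.

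### 3.1 Worst-case bounds

Tabulating the protocol and searching over radii gives our main result.

**Theorem 3.5 (Flowtable upper bound).** *Let $X$ be any finite metric space and let $2\le\lambda\le\sigma$. There is a data structure of size $n^{O(\lambda)}+O(|X|)$, built in expected time $n^{O(\lambda)}+O(ns|X|)$, that answers a query in time $s^{1+\varepsilon}\log^{O(1)}n$. With probability at least $1-1/n$, the answer is an $O(\log_\lambda\sigma)$-approximate nearest neighbor in $W_1$.*

Taking $\lambda=2$ gives polynomial space and approximation $O(\min\{\log s,\log\log n\})$. For any fixed $\delta>0$, space $n^{O(\sigma^\delta)}$ gives a constant approximation.

The ground space need not be finite or listed in advance.

**Theorem 3.6 (Reduction to the ground space).** *Let $X$ be any metric space with a distance oracle. Suppose we have an $\alpha$-approximate nearest neighbor structure for the at most $ns$ atoms of the dataset. With $n^{O(\lambda)}$ additional space, one can find an $O(\alpha\log_\lambda\sigma)$-approximate nearest neighbor in $W_1$ using $s$ calls to that structure and $s^{1+\varepsilon}\log^{O(1)}n$ additional time. If the calls succeed, the success probability is at least $1-1/n$.*

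For instance, $\alpha=O(1)$ is available for $\ell_1^d$ and $\ell_2^d$ [KOR00], and $\alpha=O(\log\log d)$ for $\ell_\infty^d$ [Ind01]. Both use polynomial space and $\mathrm{poly}(d,\log n)$ query time.

### 3.2 Random model

We now give a planted instance on which this tradeoff cannot be improved. Fix an integer $c\ge1$ with $\sigma^{1/(8c)}\ge32$. Let $q$ be the power of two in $(\sigma^{1/(8c)}/4,\ \sigma^{1/(8c)}/2]$, and let $P$ be the point set of the projective space of dimension $2c$ over $\mathbb F_q$. We use two properties of this space:

- any $2c$ hyperplanes have a common point;
- each point lies on the same fraction of the hyperplanes, and this fraction is at most $1/q$.

Let $\ell=\lceil\log_2|P|+2+4(\log_2n)/\sigma\rceil$. Let $M=(\mathbb F_2^\ell)^P$ be the set of strings with one $\ell$-bit symbol for each point of $P$. Join two strings if they agree on a hyperplane, and take the path metric truncated at $2c+1$. The ground set consists of $\sigma$ copies of $M$, at distance $2c+1$ from each other. A tuple $x\in M^\sigma$ represents the uniform distribution with one atom in each copy.

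The dataset consists of independent uniform tuples $x_1,\dots,x_n$. To generate the query, pick a uniformly random data point. In each of its $\sigma$ strings, keep the symbols on an independent random hyperplane and resample all other symbols.

**Theorem 3.7 (Lower bound).** *In this model $|X|\le n$, and the planted point is within distance $1$ of the query. Consider a randomized protocol in which the query sends at most*
$$a=\tfrac1{100}\,\sigma^{1/(8c)}\log_2n$$
*bits and the index sends at most $n^{1/4}$ bits. It finds a data point within distance $c$ of the query with probability at most $2e^{-\sqrt\sigma/32}+O(n^{-1/5})$.*

*If $s\ge2^{(\log_2n)^{2/3}}$, the same holds for a ground set contained in $\ell_1$.*

The Flowtable protocol is of this kind. For $\lambda\ge20$, $s\le n^{1/100}$ and large $n$, the index sends $\log^{O(1)}n$ messages. Each is a list of at most $n^{1/8}$ points or $O(\log n)$-bit numbers. The two theorems therefore match up to a constant factor in the approximation. The lower bound also applies to schemes that consult $e^{o(\sqrt\sigma)}$ separate tables.

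## A Proofs

### A.1 Flowtable Computation

**Proof of Lemma 2.2.** We follow [LE18]. The parties share independent standard exponential variables $\xi_e$. The query selects the $e$ that minimizes $\xi_e/g(e)$. It sends the rank of $e$ in the ordering by $\xi_e/\pi(e)$, in a prefix code of length $O(1+\log\mathrm{rank})$.

The selected $e$ has law $g$, and the minimum value $z$ is an independent standard exponential. Given $e$ and $z$, each other $\xi_{e'}$ equals $zg(e')$ plus a standard exponential. So $e'$ precedes $e$ with probability at most $\pi(e')zg(e)/\pi(e)$, and $\mathbb E[\mathrm{rank}\mid e]\le1+g(e)/\pi(e)$. By Jensen's inequality,
$$\mathbb E\ln\mathrm{rank}\le\mathrm{KL}(g\|\pi)+\sum_eg(e)\ln\Big(1+\frac{\pi(e)}{g(e)}\Big)\le\mathrm{KL}(g\|\pi)+\ln2.\qquad\square$$

**Proof of Lemma 3.1.** Start with a single point in $A'$, and let $H=\{y:w(S_y)>1/K'\}$. Adding points to $A'$ can only shrink the sets $S_y$.

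While $H\ne\emptyset$, add $\lceil4K's\rceil$ independent uniform samples from $H$. Fix a point $v$. By symmetry, a further uniform point of $H$ is strictly closer to $v$ than all the samples with probability at most $1/(4K's)$. A union bound over the atoms of each $\mu_i$ shows that the new sets satisfy $\mathbb E\sum_{y\in H}w(S_y)\le|H|/(4K')$.

The expected size of the new $H$ is therefore at most $|H|/4$. So $H$ halves with probability at least $1/2$; if it does not, redraw the samples. After at most $2\log_2n+1$ halvings, $H$ is empty. At that point $|A'|\le1+5K's(2\log_2n+1)\le ZK'$. $\square$

**Proof of Lemma 3.2.** We first check that the sampling of the $Y_i$ succeeds with constant probability. For $i<k-1$, the number of portals of $u$ at level $i$ is dominated by a geometric variable of mean $|Y|^{1/k}$. Also $\mathbb E|Y_{k-1}|=|Y|^{1/k}$. A union bound over $u\in X$ and the levels gives the claim.

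(a) The objective is jointly convex in $(\tau,\gamma)$ and 1-Lipschitz in $\gamma$.

(b) Compose $\tau$ with an optimal coupling of $\mu$ and $\nu$, and use $|\mathrm{en}(u,z)-\mathrm{en}(v,z)|\le4k^2\rho(u,v)$.

(c) This follows from the triangle inequality, since $\mathrm{en}\ge\rho$ and $\rho_G\ge\rho$.

(d) Let $y(u)$ be the landmark nearest to $u$. Sending $u$ to $y(u)$ gives the first bound. For the second, note that $\rho_G(y(u),z)\le2(2k-1)\rho(u,z)\le\mathrm{en}(u,z)$ for all $z\in Y$. Hence $\|\nu_Y-\tau_2\|_G$ is at most the entry cost of $\tau$, and the triangle inequality applies.

(e) Suppose $z$ is not a portal of $u$. Then some $z'\in Y_{i(z)+1}$ has $\rho(u,z')\le\rho(u,z)$, and
$$\mathrm{en}(u,z')+\rho_G(z',z)\le\big(4k(k-i(z)-1)+2(2k-1)\big)\rho(u,z)\le\mathrm{en}(u,z).$$
So redirecting the mass from $z$ to $z'$ does not increase the objective. Each redirection raises the level, so the process ends at a portal. $\square$

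**Proof of Lemma 3.3.** Inequality (2) is the approximate optimality condition of a rate-distortion problem [Bla72, Csi75]. Start with arbitrary $h_i\in C_i$, and consider
$$\Psi=\sum_iw_i\,\mathrm{KL}(h_i\|\bar h)\in[0,\ln(4m)].$$
By linear programming, we can either certify (2) or find $i$ and $g\in C_i$ with $\langle g-h_i,\ln(h_i/\bar h)\rangle<-\eta/2$.

In the latter case, hold $\bar h$ fixed and consider the function $\theta\mapsto\mathrm{KL}(h_i+\theta(g-h_i)\|\bar h)$. Its derivative at $0$ is below $-\eta/2$. Its second derivative on $[0,1]$ is at most $4m\|g-h_i\|_2^2\le8m$. The step $\theta=\eta/(16m)$ therefore lowers it by at least $\eta^2/(64m)$.

Recomputing $\bar h$ does not increase $\Psi$, because the mean minimizes $\sum_iw_i\mathrm{KL}(h_i\|\cdot)$. Since $w_i\ge\eta/n$, the process stops after $O(nm\log m)$ steps. $\square$

**Proof of Lemma 3.4.** We use the following theorem [CKL+22, BCK+23]. In a directed graph with $m'$ arcs, and with integer demands, capacities and costs of absolute value at most $V$, a minimum-cost flow can be computed deterministically in time $(m')^{1+o(1)}\log^2V$.

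*A separable objective.* Let $\psi(x,y)=x\ln(x/y)-x+y\ge0$ and $Q(g)=\sum_{e\in E}\psi(g(e),\pi(e))$. For $g\in\Gamma$, let $x,y\le1/2$ be the masses that $g$ and $\pi$ give to $E$. Then $\mathrm{KL}(g\|\pi)=Q(g)+\psi(1-x,1-y)$. The log-sum inequality and the identity $\partial_x^2\psi=1/x$ give
$$Q(g)\ge\psi(x,y)\ge(x-y)^2\ge\psi(1-x,1-y).$$
Hence $Q(g)\le\mathrm{KL}(g\|\pi)\le2Q(g)$.

Regard $F_\nu$ and $Q$ as functions of the flow, and extend them by the same formulas to the box $0\le f(e)\le T/\rho(e)$. Consider the vector of three nonnegative convex functions
$$\Phi(f)=\big(\mathrm{cost}(f)/T,\ \ F_\nu(f)/t,\ \ 8Q(f)/\phi\big).$$
If $h$ exists as in the statement, its flow $f^*$ satisfies $\Phi(f^*)\le(1,1,1)$. Let $\delta$ be the largest reciprocal of an integer that is at most $\min\{1/(32J),\ \phi_0/\ln(4m)\}$. Then $1/\delta=O(\log n)$.

*Weighted sums.* For $\alpha\in[0,1]^3$, minimizing $\langle\alpha,\Phi\rangle$ is a flow problem with supply $\nu$ and demand $\gamma$. By Lemma 3.2(e), its network consists of:

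- arcs from the atoms of $\nu$ to their portals, with linear costs;
- an uncapacitated copy of $E$, with linear costs;
- a reversed copy of $E$, which carries $f$ and has separable convex costs.

Replace each $\psi(\cdot,\pi(e))$ by its linear interpolant on a geometric grid of ratio $1+\delta$. This overestimates it by at most $\delta^2g(e)$, so it overestimates $Q(f^*)$ by at most $\delta^2/2$. Each convex arc then becomes $O(\delta^{-1}\log m)$ parallel linear arcs.

All numbers are at most $n^{O(1)}$. The uncapacitated arcs have nonnegative costs, so they can be given capacity $n^{O(1)}$. Round the data to multiples of $n^{-C'}$, with capacities rounded down and demands kept balanced. This changes the objective by at most $n^{-C'+O(1)}$, since any imbalance can be repaired along the uncapacitated arcs.

One minimum-cost flow computation thus gives a flow $f_\alpha$ and an explicit vector $v_\alpha\ge\Phi(f_\alpha)$. If $f^*$ exists, then for large $C'$,
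$$\langle\alpha,v_\alpha\rangle\le\|\alpha\|_1+4\delta^2/\phi_0+n^{-C'+O(1)}.$$
Refining the interpolation grid by a constant factor makes the right side at most $\|\alpha\|_1+2\delta/5$.

*Combining the solutions.* Do this for all $\alpha\in[0,1]^3$ whose entries are multiples of $\delta/5$. Suppose $f^*$ exists. Given a probability vector $\alpha'\in\mathbb R^3$, round it up to such an $\alpha$. Then $\langle\alpha',v_\alpha\rangle\le1+\delta$. By the minimax theorem, some convex combination of the $v_\alpha$ has all entries at most $1+\delta$.

The procedure looks for such a combination by a linear program of size $O(\delta^{-3})$, and fails if there is none. Otherwise, let $f$ be the same combination of the $f_\alpha$, and return the profile $g$ of $f/(1+\delta)$.

This flow has cost at most $T$, and it differs from $f$ by a flow of cost at most $\delta T$. Hence $F_\nu(g)\le t+2\delta T\le t+\omega/2$. The slopes of $\psi(\cdot,\pi(e))$ on the box are at most $\ln(4m)$ in absolute value, so
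$$Q(g)\le(1+\delta)\phi/8+(\delta/4)\ln(4m)\le\phi/2.$$
Therefore $\mathrm{KL}(g\|\pi)\le\phi$.

By (1), each network has $s^{1+3/k}\log^{O(1)}n$ arcs. Since $3/k<\varepsilon$, the time bound follows. $\square$

### A.2 Flowtable Analysis

**Proof of Lemma 2.1.** A bet increases $\ln w_*$ by at least $\ln\beta_*+\ln(1-\eta)\ge\ln\beta_*-2\eta$. So, for every $t$, the expected length of the first $t$ bets is at most $B$ times the expected increase of $\ln w_*$ during them. That increase never exceeds $\ln n$. Now let $t\to\infty$. $\square$

**Lemma A.1.** *The protocol, stopped once the query has sent a suitable $O(\lambda\log n)$ number of bits, solves the $(c,r)$-near neighbor problem with $c=O(\log_\lambda\sigma)$.*

**Proof.** We first verify the invariants. They hold whether or not a near neighbor exists.

*Stage 1 invariants.* We always have $|A|\le ZK$. Since $\ln(n^2)/\ln K_{\min}\le\sigma$, at most $\lceil\log_\lambda\sigma\rceil$ proposals are accepted. Each raises $R(\nu,A)$ by at most $8$, so $R(\nu,Y)\le R_0$.

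If $K_{\min}=n^{2/s}$, then $|Y|\le s$. In this case the final $A$ has at most $K_{\min}^{k+1}$ points, so naming $Y$ takes $O(\log n)$ bits.

Otherwise $|Y|\le100Z^{1+1/k}$ and $n^{2/s}\le100Z$. The latter inequality forces $\log n=O(s\log s)$, so $|Y|\le s^{O(1)}$. This proves (1).

*Stage 2 invariants.* Suppose a pass starts with $\widetilde W(\nu,\gamma)\le T$ and $T\ge T_{\min}$. By Lemma 3.2(d), some flow of cost at most $T$ takes $\gamma$ to $\nu_Y$. Its profile $h$ satisfies
$$F_\nu(h)\le4k^2R_0\le T/16\le t_J-\omega/2,\qquad\mathrm{KL}(h\|\pi_J)\le\ln(4m)\le\phi_J/8.$$
So the first call to Compress succeeds. Lemma 3.4 then gives (3) at every level reached. At level $0$, Pinsker's inequality gives $\|g_0-\pi_0\|_1\le\sqrt{2\phi_0}=1/16$. By Lemma 3.2(a),
$$F_\nu(\pi_0)\le F_\nu(g_0)+4T\|g_0-\pi_0\|_1\le T/4+T/4.$$
Thus the new center satisfies the invariant with $T/2$.

*The answer.* At the end, $\widetilde W(\nu,\gamma)\le T_{\min}$. By Lemma 3.2(c), any reported point is within distance $c$ of $\nu$ with respect to $\rho$. By integrality of the transportation problem, some optimal coupling has all its nonzero entries at least $U^{-2}$. This coupling cannot use a pair at distance $L$, so its cost under $d_X$ is at most $cr$.

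Conversely, if a near neighbor $\mu_*$ exists, it passes the final test by Lemma 3.2(b). It remains to bound the communication in this case.

*Stage 1 bets.* The payoffs satisfy $\sum_iw_i\beta_i\le1$ by Lemma 3.1. Let $u$ be the atom drawn, $y$ the point named, and $v$ the atom of $\mu_*$ nearest to $u$. If $*\notin S_y$, then
$$\rho(u,A)=\rho(u,y)\ge\rho(v,y)-\rho(u,v)\ge\rho(v,A')-\rho(u,v)\ge\rho(u,A')-2\rho(u,v).$$
Hence $\Delta(u)\le2\rho(u,\operatorname{supp}\mu_*)$. It follows that
$$\Pr[*\notin S_y]\le\frac{2R(\nu,\operatorname{supp}\mu_*)}8\le\frac{2W_1(\nu,\mu_*)}8\le\frac12.$$
Since $K'\ge100$, we get
$$\mathbb E\ln\beta_*-2\eta\ge\tfrac12\ln K'-\ln2-2\eta\ge\tfrac14\ln K'.$$
The bet has length $\log_2(ZK)+O(1)$. This is $O(\lambda\ln K')$, because $Z\le(K')^k$ and $K\le(K')^\lambda$.

*Stage 2 bets.* Here $\sum_iw_i\beta_i=1$ by the definition of $\bar h$. Lemma 3.2(b) gives $|F_{\mu_*}-F_\nu|\le8k^2$. Hence $F_{\mu_*}(g_j)\le t_j+8k^2$, so the set defining $C_*$ is nonempty and contains $g_j$. Since $\omega\ge32k^2$, we also have
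$$F_\nu(h_*)\le t_j+16k^2\le t_j+\omega/2.$$
The query bets only when Compress fails, so $\mathrm{KL}(h_*\|\pi)>\phi_{j-1}/8$. Applying (2) with $g=g_j$,
$$\mathbb E\ln\beta_*-2\eta\ge\mathrm{KL}(h_*\|\bar h)-3\eta\ge\phi_{j-1}/8-4\eta\ge\phi_{j-1}/16.$$
By (3) and Lemma 2.2, the expected length of the bet is $O(\log(j+2)+\phi_j)=O(\lambda\phi_{j-1})$.

*Total.* Lemma 2.1 now applies with $B=O(\lambda)$. The remaining messages are the acceptances in Stage 1, the names of the points of $Y$, and $O(1)$ bits for each of the $O(\log L)$ passes. Together they take $O(\log n)$ bits. The expected total is $O(\lambda\log n)$, and Markov's inequality completes the proof. $\square$

**Proof of Theorems 3.5 and 3.6.** Let $X_0$ be the set of atoms of the dataset, so $|X_0|\le n^2$. The case $|X_0|=1$ is trivial. Suppose first that $\nu$ is supported on $X_0$.

*One radius.* Draw the coins and tabulate the $n^{O(\lambda)}$ states of the protocol of Lemma A.1. A Stage 1 state stores, for every $u\in X_0$, its nearest point in $A$ and its distances to $A$ and $A'$. A Stage 2 state stores $G$, all portals and entry costs, $\gamma$, $T$, the current $\pi_j$, the proposals and the shared coins. Each state is computed in expected polynomial time.

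The query spends $O(s)$ time per message in Stage 1. In Stage 2 it makes at most $J+1$ calls to Compress per message. Since $\lambda\le\log_2n$, the total time is $s^{1+\varepsilon}\log^{O(1)}n$.

*All radii.* Build $O(\log n)$ independent tables for each radius
$$2^{-j}d_X(u,v),\qquad u\ne v\in X_0,\quad0\le j\le\lceil\log_2(2cU^2)\rceil.$$
Let $\mathrm{OPT}$ be the distance from $\nu$ to its nearest neighbor. With probability at least $1-1/n$, every radius $r\ge\mathrm{OPT}$ on this list yields an answer. Binary search then finds an answering radius that is no larger than the smallest such $r$.

If $\mathrm{OPT}>0$, let $(u,v)$ be the longest pair in an optimal coupling whose nonzero entries are at least $U^{-2}$. Then $d_X(u,v)/U^2\le\mathrm{OPT}\le d_X(u,v)$. So the list has a radius in $[\mathrm{OPT},2\,\mathrm{OPT}]$, and the answer is $2c$-approximate.

If $\mathrm{OPT}=0$, the search reaches the smallest radius $r$. For this radius, $cr$ is below every possible nonzero distance, so the answer is exact.

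*General queries.* Move each atom of $\nu$ to an $\alpha$-approximate nearest point of $X_0$, and call the result $\nu'$. Every data point is supported on $X_0$, so $W_1(\nu,\nu')\le\alpha\,\mathrm{OPT}$. The answer for $\nu'$ is therefore within distance $(\alpha+2c(1+\alpha))\,\mathrm{OPT}$ of $\nu$. This proves Theorem 3.6. For Theorem 3.5, store the nearest point of $X_0$ for each point of $X$, which gives $\alpha=1$. $\square$

### A.3 Random Model Analysis

**Proof of Theorem 3.7.** We have $q>8$ and $|P|\le2q^{2c}\le\sigma^{1/4}$. Hence
$$\log_2|M|=|P|\ell\le\frac{8|P|^2\log_2n}\sigma\le\frac{8\log_2n}{\sqrt\sigma}.$$
Since $\sigma\ge2^{40}$, this gives $|X|=\sigma|M|\le n$. Put $\theta=1/\ln|M|\le1$. Then $n^{-\theta/4}\le e^{-\sqrt\sigma/32}$.

*Only the planted point is close.* Each string of the query is equal or adjacent to the corresponding planted string. So the planted point is within distance $1$.

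Two strings within distance $2c$ agree on an intersection of at most $2c$ hyperplanes, and hence in some position. For independent strings, this has probability at most $|P|2^{-\ell}\le n^{-4/\sigma}/4$. For a non-planted point, the probability that it happens in at least half of the copies is at most
$$2^\sigma\big(n^{-4/\sigma}/4\big)^{\sigma/2}=n^{-2}.$$
So, with probability at least $1-1/n$, all non-planted points are at distance at least $(2c+1)/2>c$. It remains to bound the probability that the protocol reports the planted index.

*A hypercontractive inequality.* For $f:M\to\mathbb R_+$, let $Nf(x)$ be the expectation of $f$ after resampling $x$ outside a random hyperplane. Norms refer to the uniform measure. Suppose $\mathbb Ef=1$, and write $\mathrm{Ent}(f)=\mathbb Ef\ln f$. Convexity and Shearer's entropy inequality give
$$\mathrm{Ent}(Nf)\le\mathbb E_H\,\mathrm{Ent}\big(\mathbb E[f\mid x_H]\big)\le\mathrm{Ent}(f)/q.$$
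On $[0,e^{1/\theta}]$, a comparison of second derivatives shows that
$$z^{1+\theta}-1-(1+\theta)(z-1)\le e\theta(1+\theta)(z\ln z-z+1).$$
Since $Nf\le|M|=e^{1/\theta}$, we may substitute $z=Nf$ and take expectations. With $\zeta=3\theta/q$, this yields
$$\ln\|Nf\|_{1+\theta}\le\zeta\,\mathrm{Ent}(f)\le\ln\|f\|_{1/(1-\zeta)},$$
where the last step is Jensen's inequality.

We have $1/(1-\zeta)\le1+\theta$, so by Minkowski's inequality the bound $\|Nf\|_{1+\theta}\le\|f\|_{1/(1-\zeta)}$ passes to tensor powers. For a set $A\subseteq M^\sigma$ of queries, let $p(A)$ be its uniform measure. Let $p_x(A)$ be the probability that a query planted at $x$ lies in $A$. Then
$$\mathbb E_x\,p_x(A)^{1+\theta}\le p(A)^{1+\theta-2\zeta}.\tag{4}$$

*Exposed points.* By averaging, fix the coins of the protocol. For a given dataset, the bits of the query define a binary tree of depth at most $a$. Let $A_v$ be the set of queries that reach node $v$, and discard nodes for which it is empty.

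Say that $v$ *exposes* $x$ if $p_x(A_v)>\sqrt n\,p(A_v)$. The root exposes nothing. Define $D_v(x)=p_x(A_v)$ if $v$ exposes $x$ and no proper ancestor of $v$ does, and $D_v(x)=0$ otherwise. If $v'$ is the parent of $v$, then
$$0\le D_v\le\sqrt n\,p(A_{v'}).$$

For each $x$, the nodes with $D_v(x)>0$ form an antichain. The function $(y,z)\mapsto y^{1+\theta}z^{-\theta}$ is convex and homogeneous of degree one, hence subadditive. Therefore
$$\sum_vD_v(x)\le n^{-\theta/2}\sum_{\text{leaves }v}p_x(A_v)^{1+\theta}p(A_v)^{-\theta}.$$
There are at most $2^a$ leaves, and $a\le(q/24)\log_2n$. So for every such tree, (4) and concavity give
$$\sum_v\mathbb E_xD_v(x)\le n^{-\theta/2}\sum_{\text{leaves }v}p(A_v)^{1-2\zeta}\le n^{-\theta/2}2^{2\zeta a}\le n^{-\theta/4}.\tag{5}$$

*Passing to the dataset.* The tree depends on the dataset. However, $D_v$ and $A_{v'}$ depend only on the transcript up to $v$, and there are at most $2^{a+n^{1/4}+1}$ partial transcripts.

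For independent copies $D_1,\dots,D_n$ of a variable $D\in[0,b]$, the estimate $\mathbb Ee^{D/b}\le e^{2\mathbb ED/b}$ gives
$$\Pr\Big[\sum_iD_i>2n\,\mathbb ED+bt\Big]\le e^{-t}.$$
Take $t=a+n^{1/4}+1+\ln n$ and apply a union bound over transcripts. With probability at least $1-1/n$, every non-root node satisfies
$$\frac1n\sum_iD_v(x_i)\le2\,\mathbb E_xD_v(x)+\frac{t\,p(A_{v'})}{\sqrt n}.$$
Sum over $v$, using (5) and $\sum_vp(A_{v'})\le2a$. For such a dataset, the planted point is exposed somewhere on the query's path with probability at most
$$2n^{-\theta/4}+\frac{2at}{\sqrt n}\le2e^{-\sqrt\sigma/32}+O(n^{-1/5}).$$
Each leaf reports at most one index. So the probability that the planted point is reported without being exposed is at most $\sum_{\text{leaves }v}\frac1n\sqrt n\,p(A_v)=n^{-1/2}$. Adding these bounds proves the first statement.

*A ground set in $\ell_1$.* For each hyperplane $H$, let $V_H\subseteq M$ be the subspace of strings that vanish on $H$. These subspaces span $M$. Replace each copy of $M$ by $\prod_HV_H$, where the distance between two tuples is the number of coordinates in which they differ. This Hamming metric embeds isometrically in $\ell_1$. Place the copies at distance at least $2c+1$ from each other. Represent a string $x$ by the uniform distribution on the tuples whose coordinates sum to $x$.

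If $x$ and $y$ agree on $H$, then adding $y-x$ in coordinate $H$ couples their distributions at cost at most $1$. Conversely, if a tuple for $x$ and a tuple for $y$ differ in at most $2c$ coordinates, then $x$ and $y$ agree in some position. The distance estimates above therefore remain valid, and the rest of the proof does not involve the metric.

Finally, if $s\ge2^{(\log_2n)^{2/3}}$, then $\sigma=\lfloor\log_2n\rfloor$ and $\ell\le\log_2|P|+11$. The whole new ground set has at most $\sigma2^{|P|^2\ell}\le2^{(\log_2n)^{2/3}}\le s$ points, so all supports have size at most $s$. $\square$
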